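# How Fast Must the Candidate Pool Grow to Prevent Degenerate Feedback Loops?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendations can reinforce a user's interests until they become extreme. Jiang et al. (2019) formalized this as degeneracy and argued that the candidate pool must grow at least linearly to avoid it. We determine the growth needed in their simulation model, which has a single user and independent items. For every bounded distribution of nonzero reinforcement strengths, we give a necessary and sufficient condition on the pool sizes for a recommender that observes only clicks to keep interests bounded almost surely. A single filter, which does not know the distribution, succeeds whenever the condition holds. For the distribution used in their experiments, $(\log t)^{1+\epsilon}$ items by time $t$ suffice for every $\epsilon>0$, while $(\log t)^{1+o(1)}$ items do not. For the same distribution and feedback, linear growth is necessary and sufficient to keep interests bounded while sustaining a click rate above one half.

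## Introduction

A recommender system learns from the responses of a user whose interests it also changes. Jiang et al. (2019) call this loop *degenerate* when the interests move arbitrarily far from their initial values. They show that, under mild conditions, this happens to an item that is served forever. One of their main design conclusions is that new items must be added at least linearly often. A linear supply of new items, and especially of new categories of items, is a demanding requirement, so it matters how far it can be lowered.

Their argument uses the pigeonhole principle. In a sublinear pool, however, this principle only shows that the largest number of servings is unbounded. Every item may still be served finitely often, and the heavily served items may be those that barely affect the user. The difficulty is to find such items, since testing an item also changes the user's interest in it.

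In this paper, we solve this problem in the model that Jiang et al. use for their simulations, allowing any bounded distribution of nonzero reinforcement strengths. Roughly, suppose that one item can safely fill a fraction $p$ of the first $t$ steps on average. One would expect about $1/p$ items to suffice. We prove that a recommender observing only clicks needs either order $t$ items or order $(1/p)^{1+\epsilon}$ items, where $\epsilon$ can be any positive number but cannot tend to zero. We match this lower bound with a filter that can be placed in front of any ranking algorithm. For the distribution in the original experiments, the requirement falls from linear to polylogarithmic. We then show that access to the reinforcement strengths lowers it further, and that linear growth becomes necessary again if a click-based system must also sustain a click rate above one half.

## Related Work

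Jiang et al. (2019) compare five recommenders on growing pools by simulation. Khritankov and Pilkevich (2021) restate the linear growth requirement and show that random resets of interest can limit the feedback loop in a finite pool. Dean and Morgenstern (2022) study how to keep preferences nearly stationary in a geometric model, and Agarwal and Brown (2022) study diversified recommendation under adaptive preferences. These three works use different user dynamics. To our knowledge, no earlier work determines the pool growth required by the best recommender in the original model.

Bandits with infinitely many arms (Berry et al. 1997) or a growing set of arms (Ghalme et al. 2021) are studied with reward as the objective. We borrow from the former the idea of discarding an arm at its first failure, in Theorem 6(ii). The closest statistical problem is the search for a rare type of coin (Chandrasekaran and Karp 2014). There, order $1/p$ coins suffice to find a type of frequency $p$, and tossing a coin does no damage. The damage caused by testing is the source of our larger exponent. The triple logarithm in Theorem 5 reflects the classical behavior of sample minima (Robbins and Siegmund 1972).

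## Model

At each step $t=1,2,\dots$, the system serves $l$ distinct items from the pool $\{1,\dots,m_t\}$. The slate size $l$ is fixed, and $m_t\ge l$ is a deterministic nondecreasing sequence.

Item $a$ has an initial interest $\mu_0(a)\sim U([-1,1])$ and a reinforcement strength $\delta(a)\sim Q$, all independent. Throughout, $Q$ is a distribution on a bounded interval $[-b,b]$ with $Q(\{0\})=0$. A served item with current interest $\mu$ is clicked with probability $\phi(\mu)=1/(1+e^{-\mu})$, independently of the rest of the slate. Its interest then changes by $\delta(a)$ after a click and by $-\delta(a)$ after a skip. Other interests do not change. Jiang et al. take $l=5$ and $Q=U([-0.01,0.01])$.

The *score* $S_n(a)$ is the number of clicks minus the number of skips in the first $n$ servings of $a$. The interest after these servings is $\mu_0(a)+\delta(a)S_n(a)$. We draw each item's whole response sequence in advance. The item data $(\mu_0,\delta,(S_n)_{n\ge0})$ are then i.i.d., and the recommender decides how much of each sequence is read. Given $\mu_0$ and $\delta$, the score is a Markov chain that almost surely leaves every bounded set.

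Write $\mu_t(a)$ for the interest after step $t$, and let
$$\Delta=\sup_{t,a}|\mu_t(a)-\mu_0(a)|.$$
The interests are *weakly degenerate* in the sense of Jiang et al. exactly when $\Delta=\infty$ almost surely. A recommender *prevents degeneracy* if $\Delta<\infty$ almost surely. This rules out both their weak and their strong notion.

A recommender is *click-based* if its choices depend only on past responses and independent randomness. It may know $Q$ and the whole sequence $(m_t)$. An *oracle* recommender also observes $\delta(a)$ when item $a$ arrives.

## User Interest Dynamics – Item Lifetimes

The expected change of interest in one serving is $\delta\tanh(\mu/2)$. An item with $\delta>0$ pushes interest away from zero and satisfies the strong degeneracy theorem of Jiang et al. An item with $\delta<0$ pulls interest toward zero, but rare fluctuations still make it unbounded. The two signs give very different time scales. For $B>0$, define
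$$L_B(\delta)=\begin{cases}B/\delta,&\delta>0,\\ e^{B/|\delta|},&\delta<0.\end{cases}$$
Note that $L_B(\delta)\le e^{B/|\delta|}$ for both signs. All proofs are given in the appendices.

**Lemma 1 (lifetime).** *Fix $D\ge1$ and let $\tau=\min\{n\ge0:|\delta S_n|>D\}$.*

*(i) There is a $B\ge1$, depending only on $D$ and $b$, such that $\mathbb E[\tau\mid\delta]\le L_B(\delta)$. The same bound holds if the score starts from any fixed integer.*

*(ii) For a score started at zero, $\tau>D/|\delta|$. If also $\delta<0$ and $D\ge4+4b$, then $\mathbb P(\tau\ge L_{D/2}(\delta)/2\mid\delta)\ge1/2$.*

The share of $t$ steps that an average item can safely fill is therefore measured by
$$p_B(t)=\mathbb E\min\{1,L_B(\delta)/t\}.$$
This quantity is positive, is nondecreasing in $B$, and decreases to zero as $t\to\infty$.

## System Design Role – Pool Growth

Whether degeneracy can be prevented from clicks is decided by the following growth condition:
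$$\text{for some integer }B\ge1,\qquad m_t\ge\frac1B\min\left\{t,\ p_B(t)^{-1-1/B}\right\}\quad\text{for all large }t.\tag{G}$$

**Theorem 2 (necessity).** *If (G) fails, then $\Delta=\infty$ almost surely under every click-based recommender.*

To see where the exponent comes from, note that an item yields only a bounded expected number of servings unless its score is allowed to pass a fixed level. Passing that level is unsafe if $|\delta|$ is large. To take this risk polynomially many times in $1/p$, the system must first observe order $\log(1/p)$ responses each time. Only a polynomially small fraction of items keep a small score for that long, and the rest must be abandoned.

**A Retirement Rule.** Our construction uses the fact that a user with extreme interest gives almost the same response every time, so the score moves at nearly unit speed. We test the speed of the score whenever its size doubles.

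For each integer $B\ge1$, set
$$\beta=\frac1{2B+2},\qquad \eta=\frac{\beta}{5+24B},\qquad \theta=\frac{\phi(-1-6B)}2,\qquad R_a=1+\eta\log a.$$
Let $K_0$ be the smallest integer with
$$K_0>l^2B,\qquad \theta K_0\ge1,\qquad \sum_{j\ge0}2\exp(-2\theta^2\,2^jK_0)\le\tfrac12.\tag{1}$$

For each $K\in\{K_0,2K_0,4K_0,\dots\}$, *test $K$* of item $a$ starts when $|S|$ first equals $2K$. The item passes if its score stays at distance less than $K$ from its value at the start of the test throughout the next
$$n_a(K)=\left\lceil\max\{(1+\theta)K,\ R_a\}\right\rceil$$
servings. It fails as soon as the distance reaches $K$ within this period. Tests do not overlap, because the next one starts at $|S|=4K$. Let $T_a^B$ be the number of servings at which item $a$ first fails a test.

**The Filter.** The filter keeps a level, initially 1. An item is *eligible* if it has been served fewer than $T_a^B$ times for some $B$ not exceeding the current level. Eligibility can be read off the clicks. If at least $l$ items in the pool are eligible, any $l$ of them are served. Otherwise there is a *shortage*: any $l$ items are served, and the level increases by one.

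**Theorem 3 (sufficiency).** *If (G) holds, then the filter prevents degeneracy, however the choices among eligible items are made.*

The filter does not use $Q$, $b$ or future pool sizes. By Theorem 2, it nevertheless keeps interests bounded almost surely whenever any click-based recommender can do so with positive probability.

## Consequences for the Simulation Model

**Growth Thresholds.** Condition (G) is easy to evaluate for specific distributions.

**Corollary 4 (thresholds).** *In each case below, a click-based recommender can prevent degeneracy if and only if the stated bound holds for some $\epsilon>0$ and all large $t$.*

| Distribution $Q$ | Required pool size |
|---|---|
| $U([-b,b])$ | $m_t\ge(\log t)^{1+\epsilon}$ |
| $Q((0,x])=(x/b)^\alpha$ for $0<x\le b$, with $0<\alpha<1$ | $m_t\ge t^{\alpha+\epsilon}$ |
| $U([0,b])$, or any $Q$ supported away from zero | $m_t\ge\epsilon t$ |

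The first row covers the experiments of Jiang et al. The second shows that sublinear growth can suffice even when every item satisfies their strong degeneracy theorem. The third confirms their linear requirement as a worst-case statement.

**Model Accuracy.** Jiang et al. observe that an accurate model, used greedily, speeds up degeneration. The same information can also be used to prevent it with a smaller pool.

**Theorem 5 (oracle thresholds).**

*(i) Let $Q=U([0,b])$. If $\liminf m_t\log t/t>0$, some oracle recommender prevents degeneracy. Otherwise $\Delta=\infty$ almost surely under every recommender.*

*(ii) Let $Q=U([-b,b])$. If $\liminf m_t/(\log t\cdot\log\log\log t)>0$, some oracle recommender prevents degeneracy. If this ratio tends to zero, then $\Delta=\infty$ almost surely under every recommender.*

In both cases there are pools on which an oracle succeeds and every click-based recommender fails. For these distributions, the extra power in (G) is thus a cost of learning from clicks.

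**User Engagement.** Let $r_t$ be the fraction of the $lt$ recommendations up to step $t$ that are clicked. A new item is clicked with probability $1/2$, so this is the rate obtained without personalization.

**Theorem 6 (engagement).** *Suppose that $Q$ has a bounded density and $Q((0,b])>0$.*

*(i) If $\liminf m_t/t=0$, then under every click-based recommender, almost surely either $\Delta=\infty$ or $\liminf|r_t-1/2|=0$.*

*(ii) If $\liminf m_t/t>0$, then for every $\zeta>0$ some click-based recommender has $\Delta<\infty$ and $\liminf r_t\ge1-\zeta$ almost surely.*

In the original simulation model, a polylogarithmic pool is therefore enough to keep interests bounded. Until the growth becomes linear, no click-based system can do so and also sustain a click rate above one half. At linear growth, the attainable rate becomes arbitrarily close to one.

## Conclusion

We characterized the pool growth that allows a click-based recommender to keep interests bounded in the simulation model of Jiang et al., and gave one filter that works whenever this is possible. For their distribution of reinforcement strengths, the threshold is polylogarithmic. Linear growth is the threshold for combining bounded interests with a click rate above one half.

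The results have two main limitations. They are asymptotic: the bound on the interests is random, and the constants in the filter are far too large for direct use. They also rely on the stated model, including independent items and uniform initial interests. In particular, the analysis of the filter uses items to which the user is initially almost indifferent. The exact growth exponent for a prescribed bound on $\Delta$ remains open.

## Appendix A: Proofs of the Main Results

### Item Lifetimes

*Proof of Lemma 1.* (i) We may assume that the starting score $s$ satisfies $|\delta s|\le D$. Before time $\tau$, the interest satisfies $|\mu|\le D+1$.

Suppose $\delta<0$. A run of $k=\lfloor2D/|\delta|\rfloor+1$ clicks forces an exit, and until the exit each click has probability at least $q_D=\phi(-D-1)$. Hence the expected exit time is at most $kq_D^{-k}\le(e/q_D)^k$. The claim follows because $k\le(2D+b)/|\delta|$.

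Suppose $\delta>0$. Put $y=\mu^2$, and let $\xi=\pm2\delta\mu+\delta^2$ be its next increment. For constants $c_1=c_1(D)\in(0,1]$ and $C_1=\max\{8,2b\}$,
$$\mathbb E[\xi\mid\mu,\delta]=2\delta\mu\tanh(\mu/2)+\delta^2\ge c_1\delta(y+\delta),\qquad \xi^2\le C_1\delta^2(y+\delta).$$
Let $A=2C_1/c_1\ge\max\{1,4b\}$ and $V=\log(y+A\delta)$. We have $\xi/(y+A\delta)\ge-\sqrt{\delta/A}\ge-1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the expected increment of $V$ is at least
$$\delta\,\frac{y+\delta}{y+A\delta}\left(c_1-\frac{C_1\delta}{y+A\delta}\right)\ge\frac{c_1\delta}{2A}.$$
Up to and including time $\tau$, we have $V\le\log((D+1+b)^2+Ab)$. The initial value of $V$ is at least $\log((\mu_0+\delta s)^2)$, whose mean over $\mu_0$ is at least $\frac12\int_{-1}^1\log(x^2)\,dx=-2$. Optional stopping gives $\mathbb E[\tau\mid\delta]\le B/\delta$.

(ii) The first claim follows from $|S_n|\le n$. For the second, let $\delta<0$ and take integers $s'>s\ge2/|\delta|$. When $|S|\ge s$, the interest has the sign opposite to $S$ and absolute value at least 1. The odds of an outward step are then at most $e^{-1}$, so $e^{|S|}$ is a supermartingale in this region. An excursion from $|S|=s+1$ therefore reaches $s'$ before $s$ with probability at most $e^{-(s'-s-1)}$. At most one excursion begins per serving. Thus, for every $\mu_0$ and every start with $|S|\le s$,
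$$\mathbb P\left(\text{reaching }|S|=s'\text{ takes at least }\tfrac12e^{s'-s-1}\text{ servings}\right)\ge\tfrac12.\tag{2}$$
Take $s=\lceil2/|\delta|\rceil$ and $s'=\lfloor D/|\delta|\rfloor+1$. Then $s'-s-1\ge(D-2)/|\delta|-2\ge D/(2|\delta|)$. ∎

### The Lower Bound

Fix $D\ge1$ and let $E_D=\{\Delta\le D\}$. In this subsection, $C$ denotes constants that depend only on $D$, $Q$ and $b$.

Choose $x>0$ with $\pi_0=\mathbb P(|\delta|\ge x)>0$, and an integer $H>D/x$. Let $\sigma_a=\min\{n:|S_n(a)|=H\}$. Item $a$ *crosses* when it is served for the $\sigma_a$-th time. On $E_D$, every item that crosses has $|\delta|<x$.

Before an item crosses, both responses have probability at least $q=\phi(-1-bH)$, and $H$ consecutive outward steps force a crossing. With $\gamma=q^H/H$, this gives
$$\mathbb P(\sigma_a>n\mid\mu_0,\delta)\le(1-q^H)^{\lfloor n/H\rfloor}\le2e^{-\gamma n}.\tag{3}$$
The next lemma limits what a recommender can safely gain from items that cross.

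**Lemma 7 (selection).** *Let $Y_a\ge0$ be a fixed function of the data of item $a$. Suppose that, for some $p\in(0,1]$,*
$$\mathbb E[Y_a\mathbf 1\{\sigma_a>n\}]\le4pe^{-\gamma n}\qquad\text{for all integers }n\ge0.$$
*Let $Z$ be the sum of $Y_a$ over the items $a\le m$ that ever cross, and let $\kappa=\gamma/(4\log(1/q))$. Every click-based recommender satisfies*
$$\mathbb E[\mathbf 1_{E_D}\min\{1,Z\}]\le C\,(mp^{1+\kappa}+p^{1/4}).$$

*Proof.* Set
$$n=\left\lfloor\frac{\log(1/p)}{4\log(1/q)}\right\rfloor,\qquad N=\lceil p^{-1/2}\rceil,$$
so that $q^n\ge p^{1/4}$. Items with $\sigma_a>n$ contribute at most $4mpe^{-\gamma n}\le4e^\gamma mp^{1+\kappa}$ to $\mathbb EZ$. Call the crossing of an item $a\le m$ *early* if $\sigma_a\le n$.

Condition on the recommender's random seed and reveal the responses one at a time, in a fixed order within each slate. Immediately after an item crosses, reveal all its data as well. What is revealed next is always determined by what has already been revealed. The likelihood therefore factorizes over items, and an item that is not yet fully revealed has its original law conditioned on its own observed responses.

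At an early crossing, these responses form a word $w$ of length at most $n$. Its probability is at least $q^n$ for every value of $(\mu_0,\delta)$. Bayes' rule gives, conditionally on everything revealed so far,
$$\mathbb P(|\delta(a)|\ge x\mid w)\ge\pi_0q^n,\qquad \mathbb E[Y_a\mid w]\le q^{-n}\,\mathbb EY_a\le4pq^{-n}.$$
By the first bound, the probability that $E_D$ holds and there are at least $N$ early crossings is at most
$$(1-\pi_0q^n)^N\le\exp(-\pi_0p^{-1/4})\le p^{1/4}/\pi_0.$$
By the second, those of the first $N$ early crossings that occur contribute at most $4Npq^{-n}\le8p^{1/4}$ to $\mathbb EZ$. Adding the three estimates proves the lemma. ∎

*Proof of Theorem 2.* Take $B$ from Lemma 1 and fix $t$. Let
$$\tau'_a=\min\{j\ge0:|\delta(a)S_{\sigma_a+j}(a)|>D\},\qquad Y_a=\min\{1,\tau'_a/t\}.$$
Write $h(s)$ for the expected exit time from score $s$, given $\mu_0$ and $\delta$. The strong Markov property and (3) give
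$$\mathbb E[Y_a\mathbf 1\{\sigma_a>n\}\mid\mu_0,\delta]\le2e^{-\gamma n}\min\left\{1,\frac{h(H)+h(-H)}t\right\}.$$
Average over $\mu_0$ using Jensen's inequality and Lemma 1(i), and then over $\delta$. The hypothesis of Lemma 7 follows with $p=p_B(t)$.

On $E_D$, item $a$ is served at most $\sigma_a+tY_a\mathbf 1\{a\text{ crosses}\}$ times in the first $t$ steps. These steps contain at least $t$ servings. Hence, with $m=m_t$,
$$1\le\frac1t\sum_{a\le m_t}\sigma_a+\min\{1,Z\}\qquad\text{on }E_D.$$
Since $\mathbb E\sigma_a\le C$ by (3), Lemma 7 yields
$$\mathbb P(E_D)\le C\left(\frac{m_t}t+m_t\,p_B(t)^{1+\kappa}+p_B(t)^{1/4}\right).\tag{4}$$

Let $B'\ge\max\{B,1/\kappa\}$ be an integer. As (G) fails, there are infinitely many $t$ for which both $m_t<t/B'$ and
$$m_t<p_{B'}(t)^{-1-1/B'}/B'\le p_B(t)^{-1-\kappa}/B'.$$
Letting $t\to\infty$ along these times in (4) gives $\mathbb P(E_D)\le2C/B'$. Since $B'$ is arbitrary, $\mathbb P(E_D)=0$. This holds for every integer $D\ge1$, so $\Delta=\infty$ almost surely. ∎

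### The Filter

In the next two lemmas, $B$ is fixed and $T_a=T_a^B$.

**Lemma 8 (safety).** *Almost surely, every $T_a$ is finite and $\sup_a\max_{n\le T_a}|\delta(a)S_n(a)|<\infty$.*

*Proof.* Let $M=4(1+2/\eta)/\theta$. Consider a test with $K|\delta|\ge M+1$, and write $n=n_a(K)$. During the test, the interest has constant sign and absolute value at least $M$. One of the two responses therefore has probability at most $e^{-M}$ throughout.

Passing requires more than $(n-K)/2\ge\theta n/4$ of these unlikely responses. Summing over response words, the conditional probability of passing is at most
$$2^ne^{-M\theta n/4}\le e^{-2n/\eta}\le e^{-2R_a/\eta}\le\tfrac12a^{-2}.$$
Since $\delta\ne0$, all sufficiently late tests are of this kind, so $T_a<\infty$ almost surely.

The first such test has $K|\delta|\le\max\{2M+2,bK_0\}$, and $|S|\le3K$ up to its end. By Borel–Cantelli, all but finitely many items fail by then. Their deviations are at most $3\max\{2M+2,bK_0\}$. Each remaining item has a finite deviation because its $T_a$ is finite. ∎

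**Lemma 9 (capacity).** *There is a $c\in(0,1]$, depending only on $B$ and $l$, such that for every item $a$ and every $\delta\ne0$,*
$$\mathbb P(T_a\ge cL_B(\delta)\mid\delta(a)=\delta)\ge ca^{-\beta}.$$

*Proof.* If $K_0|\delta|>2B$, then $L_B(\delta)\le e^{K_0/2}$, and the claim follows from $T_a\ge1$. Otherwise let $K_*$ be the largest test with $K_*|\delta|\le2B$, so that $K_*>B/|\delta|$.

Write $R=R_a$, and condition on a value of $\mu_0$ with $|\mu_0|\le1/R$. Such values have total probability $1/R$. During a test $K\le K_*$,
$$|\mu|\le u_K:=1/R+3K|\delta|\le1+6B.$$
We bound the probability of passing each such test, conditionally on the past.

*Tests with $(1+\theta)K<R$.* These last $n=\lceil R\rceil\le2R$ servings. A fair walk $X$ started at zero stays in $(-K,K)$ for $n$ steps with probability at least $\cos^n(\pi/(2K))$. This follows by stopping the martingale $\cos(\pi X_i/(2K))/\cos^i(\pi/(2K))$ at $\pm K$. Moreover, $\cos(\pi/(2K))\ge e^{-2/K^2}$ because $K\ge2$.

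Each actual response has probability at least $\phi(-u_K)\ge e^{-u_K}/2$. The test is therefore passed with probability at least $\exp(-2R(u_K+2/K^2))$. There are at most $R$ such tests. Over them, $\sum u_K\le1+6K_*|\delta|\le1+12B$ and $\sum2/K^2\le1$. The product of their lower bounds is thus at least $e^{-(4+24B)R}$.

*Tests with $(1+\theta)K\ge R$.* These last at most $K+\theta K+1$ servings, and both responses have probability at least $2\theta$. If the item fails by moving distance $K$ in one direction, then at most $(\theta K+1)/2\le\theta K$ of its first $K$ steps go in the other direction. Comparison with a $\mathrm{Binomial}(K,2\theta)$ variable and Hoeffding's inequality bound the failure probability by $2e^{-2\theta^2K}$. By (1), the product of the lower bounds for passing these tests is at least $1/2$.

After passing test $K_*$, the item has $|S|<3K_*$, and it cannot fail before $|S|=4K_*$. If $\delta>0$, then $T_a\ge K_*\ge L_B(\delta)$. If $\delta<0$, apply (2) with $s=3K_*$ and $s'=4K_*$. With conditional probability at least $1/2$, we get $T_a\ge e^{K_*-1}/2\ge L_B(\delta)/6$.

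Multiplying the bounds, the probability that $T_a\ge L_B(\delta)/6$ is at least
$$\frac1{4R}e^{-(4+24B)R}\ge\frac14e^{-(5+24B)R}=\frac14e^{-(5+24B)}a^{-\beta}.\qquad∎$$

We also need a counting observation, which applies to any retirement times. Suppose that each item $a$ is eligible whenever it has been served fewer than $T_a$ times. Then there is no shortage at step $t$ provided that
$$\sum_{a\le m_t,\ a\in J}T_a>lt\qquad\text{for every residue class }J\text{ modulo }l.\tag{5}$$
Indeed, a shortage leaves some class with no eligible item, which would require more than $lt$ earlier servings.

*Proof of Theorem 3.* Let (G) hold with parameter $B$, and write $T_a=T_a^B$. Then $m_t\to\infty$, so each residue class eventually contains at least $m_t/(2l)$ items of the pool. We show that almost surely (5) holds for all large $t$.

At large times with $m_t\ge t/B$, it follows from $T_a\ge2K_0>2l^2B$.

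At the other large times, $p_B(t)^{-1-1/B}\le Bm_t$. For large $m$, let $t(m)$ be the largest $t$ with $p_B(t)^{-1-1/B}\le Bm$. It is finite because $p_B(t)\to0$, and it satisfies $p_B(t(m))\ge m^{-1+2\beta}/B$. For each class $J$, the sum
$$\sum_{a\le m,\ a\in J}\min\{1,T_a/t(m)\}$$
has independent terms in $[0,1]$. By Lemma 9, its mean is at least
$$\frac m{2l}\,c^2m^{-\beta}p_B(t(m))\ge c'm^\beta$$
for a constant $c'>0$. For large $m$, Chernoff's bound shows that the sum is at most $l$ with probability at most $\exp(-c'm^\beta/8)$. By Borel–Cantelli, it almost surely exceeds $l$ for all large $m$. Since $t\le t(m_t)$, this proves (5).

There are $B-1$ shortages before the level reaches $B$, if it ever does, and finitely many afterwards. The level therefore settles at a finite value $B_\infty$. An item never served during a shortage is served at most $\max_{B'\le B_\infty}T_a^{B'}$ times. The finitely many other items are also served finitely often. Lemma 8 holds simultaneously for all integers $B'\ge1$, so $\Delta<\infty$ almost surely. ∎

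## Appendix B: Threshold and Engagement Analysis

*Proof of Corollary 4.* For $Q=U([-b,b])$ and large $t$,
$$\mathbb P(-B/\log t\le\delta<0)\le p_B(t)\le\mathbb P(|\delta|\le2B/\log t)+t^{-1/2}.$$
Hence $p_B(t)=\Theta(1/\log t)$ for each fixed $B$. Direct integration gives $p_B(t)=\Theta(t^{-\alpha})$ in the second row and $p_B(t)=O(\log t/t)$ in the third. Substitute these into (G) and apply Theorems 2 and 3. ∎

*Proof of Theorem 5.* Let $\tau_a$ be the exit time of Lemma 1. For the positive statements, the oracle retires item $a$ after $T_a=\tau_a$ servings and serves arbitrary items during shortages. If there are finitely many shortages, then $\Delta<\infty$. It suffices to choose $D$ so that (5) almost surely holds for all large $t$. For the negative statements, fix any $D\ge1$ and take $B$ from Lemma 1. Under every recommender,
$$\sum_{a\le m_t}\min\{t,\tau_a\}\ge t\qquad\text{for all }t\text{ on }E_D.\tag{6}$$

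(i) By (6), Markov's inequality and Lemma 1(i), $\mathbb P(E_D)\le m_tp_B(t)=O(m_t\log t/t)$. This proves the negative statement.

For the positive one, $\tau_a\ge DW_a$, where $W_a=\min\{1/\delta(a),m^{1/4}\}$. For large $m$, we have $\mathbb EW_a\ge b^{-1}\log(bm^{1/4})$. By Hoeffding's inequality, the average of $W_a$ over one residue class in $\{1,\dots,m\}$ falls more than 1 below its mean with probability at most $e^{-\sqrt m/l}$. Almost surely, for all large $m$, every class therefore has $\sum\tau_a\ge Dm\log m/(10bl)$. The hypothesis gives $\liminf m_t\log m_t/t>0$, so (5) follows when $D$ is large.

(ii) Let $t_k=\lceil\exp(2^k)\rceil$. Under the positive hypothesis, $m_{t_k}\ge c_2\,2^k\log k$ for some $c_2>0$ and all large $k$. Take $D\ge4+4b$. By Lemma 1(ii), for large $k$, an item with $-D2^{-k-3}\le\delta<0$ satisfies
$$\tau_a\ge\tfrac12\exp(2^{k+2})>lt_{k+1}$$
with probability at least $1/2$. Each item thus has $\tau_a>lt_{k+1}$ with probability at least $D2^{-k}/(32b)$. A given residue class contains no such item among the first $m_{t_k}$ with probability at most $k^{-c_2D/(64bl)}$. This is summable for large $D$. Hence (5) almost surely holds on $[t_k,t_{k+1}]$ for all large $k$.

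Under the negative hypothesis, $m_{t_k}=o(2^k\log k)$. Put $x_k=B2^{1-k}$, and consider only $k$ with $x_k\le b$. An item with $|\delta|>x_k$ has $\mathbb E[\tau_a\mid\delta]\le\sqrt{t_k}$. Markov's inequality and Borel–Cantelli give, almost surely for all large $k$,
$$\sum_{a\le m_{t_k}}\tau_a\mathbf 1\{|\delta(a)|>x_k\}<t_k.\tag{7}$$
Let $I_k$ be the first item with $|\delta|\le x_k$. Given the indices $I_j$ for $j<k$, the value $|\delta(I_{k-1})|$ is uniform on $[0,x_{k-1}]$, and all later items are independent with their original law. The conditional probability that $I_k>m_{t_k}$ is therefore at least
$$\tfrac12(1-x_k/b)^{m_{t_k}}=k^{-o(1)}.$$
By the conditional Borel–Cantelli lemma, $I_k>m_{t_k}$ infinitely often almost surely. For large such $k$, (7) is incompatible with the inequality in (6). Thus $\mathbb P(E_D)=0$. ∎

*Proof of Theorem 6.* (i) Fix $D\ge1$ and use the notation of Lemma 7. Let $Y_a=\min\{1,D/(|\delta(a)|t)\}$ and $p=\mathbb EY_a$. The bounded density gives $p=O(\log t/t)$, and (3) gives the hypothesis of the lemma.

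On $E_D$, the absolute score of item $a$ after step $t$ is at most $tY_a$. It is at most $H$ if the item never crosses. The scores sum to $lt(2r_t-1)$, so
$$|2r_t-1|\le Hm_t/t+\min\{1,Z\}\qquad\text{on }E_D.$$
Since $p^{1+\kappa}=O(1/t)$, Lemma 7 yields
$$\mathbb E[\mathbf 1_{E_D}|2r_t-1|]=O\left(\frac{m_t}t+\Big(\frac{\log t}t\Big)^{1/4}\right).$$
By Fatou's lemma, $\liminf|2r_t-1|=0$ almost surely on $E_D$. Take the union over integers $D$.

(ii) Let $\rho=\mathbb E\prod_{n\ge0}\phi(\mu_0+n\delta)$ be the probability that an item would be clicked forever. The product is positive when $\delta>0$, so $\rho>0$.

Retire each item at its first skip or after $N$ servings, whichever comes first. Serve the $l$ lowest-numbered unretired items, or arbitrary items during a shortage. The retirement times $T_a$ are i.i.d. with mean at least $\rho N$. For large $N$, the strong law of large numbers and $\liminf m_t/t>0$ give (5) for all large $t$. There are thus finitely many shortages, and $\Delta<\infty$ almost surely.

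Let $k_t$ be the largest index served outside a shortage by step $t$. All but at most $l$ of the first $k_t$ items are retired, so $\sum_{a\le k_t}T_a\le lt+lN$. The strong law gives $\limsup k_t/(lt)\le1/(\rho N)$. Outside shortages, each item is skipped at most once. Hence $\liminf r_t\ge1-1/(\rho N)$ almost surely, which is at least $1-\zeta$ for large $N$. ∎
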